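# Stationarity against integration when the trend has many breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk is a trend that breaks at every date. We determine how many breaks a deterministic trend needs before no test can tell it from a random walk observed with noise. Consider the Gaussian local level model with $T$ observations and signal-to-noise ratio $\lambda$. The critical number of breaks is of order $(T^2\lambda)^{4/7}$ up to $\lambda=T^{-1/4}$. Beyond this point, the critical *proportion* of breaks climbs an explicit staircase $1/3,\ 7/15,\ 19/35,\dots$ For a fixed $\lambda$, the trend must break at all but about $T/\sqrt{\log T}$ dates. We then allow piecewise polynomial trends and linear errors with unknown dynamics and unknown distribution. With $k$ breaks at unknown dates, the smallest detectable $\lambda$ is of order $k^{7/4}/T^2$. It becomes $k^2/(T^2\log k)$ if the integrated series may also break, whereas it is $k^{3/2}/T^2$ for a polynomial trend with $k$ coefficients. Explicit tests attain all these boundaries.

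**Notations.** We write $L$ for the lag operator, $\mathbb I$ for the indicator function, $[x]$ for the integer part of $x$, and $Z$ for a standard Gaussian variable independent of everything else. The norm $\|\cdot\|$ is the Euclidean or operator norm. The total variation distance between the laws of two random vectors is $d_{TV}$. Positive constants $c,C$ may change from line to line but never depend on $T$, $k$ or $\lambda$, and $x\asymp y$ means $cy\le x\le Cy$.

## 1. The number of breaks that hide a unit root

We observe, for $1\le t\le T$,
$$X_t=f_t+A(L)\varepsilon_t+B(L)S_t,\qquad S_t=S_{t-1}+\eta_t,\quad S_0=0. \tag{1.1}$$
Here $(\varepsilon_t)$ and $(\eta_t)$ are independent sequences, indexed by $\mathbb Z$, of centered i.i.d. variables with variances $\sigma_\varepsilon^2>0$ and $\sigma_\eta^2\ge0$. The filters are $A(z)=\sum_{i\ge0}a_iz^i$ and $B(z)=\sum_{i\ge0}b_iz^i$. For a fixed $K\ge3$, we assume
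$$A(1)=B(1)=1,\qquad \sum_{i\ge0}(1+i)(|a_i|+|b_i|)\le K,\qquad \mathbb E\varepsilon_t^4\le K\sigma_\varepsilon^4,\qquad \mathbb E\eta_t^4\le K\sigma_\eta^4 .$$
The trend $f$ is deterministic. Given a degree $r$, we write $f\in\mathcal F_k$ if $\{1,\dots,T\}$ splits into at most $k+1$ intervals on each of which $f$ is a polynomial of degree at most $r$. The dates and sizes of the breaks are arbitrary. For two sets of trends $\mathcal F$ and $\mathcal G$, we test
$$\mathcal H_0:\ \text{“}\sigma_\eta^2=0,\ f\in\mathcal F\text{”}\qquad\text{against}\qquad \mathcal H_1:\ \text{“}\sigma_\eta^2\ge\lambda\sigma_\varepsilon^2,\ f\in\mathcal G\text{”}.$$

The case $\mathcal F=\mathcal G=\mathcal F_0$ is classical. The choice $B=1$ gives the setting of Kwiatkowski et al. (1992). The choice $A=B=\Theta(1)/\Theta$, for a causal autoregressive polynomial $\Theta$, gives that of Leybourne and McCabe (1994), up to initial values. Proïa (2013) extended their test to polynomial trends of any fixed order, which raises the question of how rich the trend may be before the problem loses its meaning. Perron (1989) showed that one neglected break can be mistaken for a unit root, and a random walk can itself be seen as a trend that changes at every date (Perron, 2006). Phillips (1998) showed that enough deterministic regressors reproduce a stochastic trend. Stationarity tests exist for a fixed number of breaks (Busetti and Harvey, 2001; Kurozumi, 2002) and for smooth changes (Becker et al., 2006), and Otto (2021) tests for a unit root around a slowly varying trend. Romano et al. (2022) locate a fixed number of breaks in a model like (1.1). To our knowledge, the limits of stationarity testing with a growing number of breaks have not been determined. We state them in this section. We then describe the step processes that imitate a random walk, build the optimal tests, and give the proofs.

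We use three classes of noises, each with a range $\bar k$ for the number of breaks.

- **(C1)** All the noises described above, with $\bar k=T^{2/3}$.
- **(C2)** The Gaussian ones with $|a_i|\le Ke^{-i/K}$, with $\bar k=T/\log T$. This covers stable ARMA errors of unknown orders.
- **(C3)** The Gaussian local level model $A=B=1$, with $\bar k=T$.

Within a class, the filters, the laws and $\sigma_\varepsilon$ are unknown. The minimax risk is
$$\mathcal R(\mathcal F,\mathcal G,\lambda)=\inf_\Phi\Big\{\sup_{\mathcal H_0}\mathbb E[\Phi]+\sup_{\mathcal H_1}\mathbb E[1-\Phi]\Big\},$$
where the infimum runs over all tests. A risk close to $1$ means that no test does better than guessing.

Our first result concerns level shifts ($r=0$) in the class (C3). The critical number of breaks is
$$k^*=\min\{k:\ \mathcal R(\mathcal F_k,\mathcal F_0,\lambda)>1/2\}\le T-1 .$$
Replacing $1/2$ by another number in $(0,1)$ only changes the constants. Let
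$$p_j=\frac{2\cdot4\cdots(2j)}{3\cdot5\cdots(2j+1)}\asymp\frac1{\sqrt j},\qquad j\ge1 .$$

**Theorem 1.1.** *In the class (C3) with $r=0$, the following holds for $T$ large enough.*

*(i) If $CT^{-2}\le\lambda\le T^{-1/4}$, then $k^*\asymp(T^2\lambda)^{4/7}$.*

*(ii) If $\lambda\ge T^{-1/4}$, then*
$$T-k^*\asymp T\sqrt{\frac{\log(e+1/\lambda)}{\log T}} .$$

*(iii) Fix $j\ge1$, and suppose that $\lambda T^{1/(4j)}\to\infty$ and $\lambda T^{1/(4j+4)}\to0$. Then*
$$\frac{k^*}{T}\longrightarrow1-p_j .$$
*More precisely, $\mathcal R(\mathcal F_k,\mathcal F_0,\lambda)$ tends to $0$ if $\limsup k/T<1-p_j$, and to $1$ if $\liminf k/T>1-p_j$.*

For $\lambda=T^{-x}$, the critical proportion of breaks is therefore $0$ if $x>1/4$. It is $1/3$ if $1/8<x<1/4$, then $7/15$ if $1/12<x<1/8$, and so on. Against the usual fixed alternative, a consistent test exists even when the null hypothesis allows a break at 99% of the dates.

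The next theorem covers any degree $r$ and unknown short-run dynamics. It also treats the case where the integrated series may break.

**Theorem 1.2.** *Take any of the three classes and $\alpha\in(0,1)$. There are $c,C$, depending only on $(\alpha,r,K)$, such that for $1\le k\le c\bar k$,*
$$\mathcal R(\mathcal F_k,\mathcal G,\lambda)\ge1-\alpha\ \text{ if }\lambda\le c\lambda^*,\qquad \mathcal R(\mathcal F_k,\mathcal G,\lambda)\le\alpha\ \text{ if }\lambda\ge C\lambda^*,$$
*where*
$$\text{(i)}\ \ \lambda^*=\frac{k^{7/4}}{T^2}\ \text{ for }\mathcal G=\mathcal F_0,\qquad\qquad\text{(ii)}\ \ \lambda^*=\frac{k^2}{T^2\log(ek)}\ \text{ for }\mathcal G=\mathcal F_k .$$
*The lower bounds on the risk hold for all $1\le k\le T$.*

For comparison, we give the boundary for polynomials of growing order and for breaks at known dates.

**Proposition 1.1.** *In the same setting, let $\mathcal E\subset\mathbb R^T$ be a known linear space of dimension at most $k$. Then $\mathcal R(\mathcal E,\mathcal E,\lambda)\le\alpha$ if $\lambda\ge Ck^{3/2}/T^2$. Conversely, let $\mathcal E$ consist of the polynomials of degree less than $k$, or of the step functions on a given partition into $k$ intervals of length at most $2T/k$. Then $\mathcal R(\mathcal E,\mathcal E,\lambda)\ge1-\alpha$ if $\lambda\le ck^{3/2}/T^2$.*

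*Proof.* See Section 4 for the proofs of these three results. ∎

The exponent $7/4$ has a simple explanation. Cut the sample into $8k$ blocks. In each block, the random walk inflates the variance of a local contrast by a fraction of order $s^2=\lambda T^2/k^2$. This is visible once $s^2\gg k^{-1/2}$, which gives Proposition 1.1. Breaks at unknown dates can produce the same inflation. Since they touch few blocks, they also produce an excess kurtosis of order at least $s^4$, visible once $s^4\gg k^{-1/2}$. The lower bound shows that no feature of the path, at any time scale, does better.

**Remark 1.1.** The closest mathematical work is that of Carpentier and Verzelen (2019), who test the sparsity of a vector with independent Gaussian coordinates against worst-case alternatives. The logarithm in Theorem 1.2(ii) has the same origin as theirs. Their lower bounds do not apply here, because a break affects all later observations. Duval and Hoffmann (2011) study the related passage from compound Poisson to Brownian behavior, without noise.

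We borrow several tools. Variance ratios are classical (Cochrane, 1988), and the use of characteristic functions at frequency $\sqrt{\log n}$ follows Jin and Cai (2007). Lemma 4.3 is a standard moment comparison (Cai and Low, 2011; Wu and Yang, 2020). Replacing a Gaussian law by a quadrature appears in Wu and Verdú (2010) and, for paths, in Lyons and Victoir (2004). Definition 2.3 is a randomized rounding as in Peikert (2010). Definition 2.4 follows the idea of Jacod and Reiss (2014) of matching characteristic exponents on an interval.

**Remark 1.2.** Parts (ii) and (iii) of Theorem 1.1 need an assumption on the shocks: if $\eta_t$ has an atom at zero, the walk is itself a step function with fewer breaks. We do not obtain the exact constants hidden in $\asymp$, nor the boundaries in the class (C1) beyond $k\asymp T^{2/3}$.

## 2. Some useful step processes

Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal for the law of $Z$. We have $H_{2i}(0)^2=4^{-i}\binom{2i}{i}$ and $H_{2i+1}(0)=0$, whence $\sum_{i\le2j+1}H_i(0)^2=1/p_j$ by induction. By the Cauchy–Schwarz inequality,
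$$\mathbb E[P(Z)^2]\ge p_jP(0)^2\qquad\text{whenever }\deg P\le2j+1. \tag{2.1}$$
Equality holds for the even polynomial
$$P_j(x)=p_j\sum_{i\le2j}H_i(0)H_i(x),\qquad P_j(0)=1,\qquad \mathbb E[P_j(Z)^2]=p_j. \tag{2.2}$$

The first two processes are *pinned*, in the following sense. The dates are cut into intervals, called cells, and each cell carries its own standard Gaussian variable $z$. The process starts from $f_0=0$ and increases by exactly $z\sqrt{\lambda h}$ over a cell of length $h$. Increments in different cells are independent. At the ends of the cells, the process thus has exactly the law of a Gaussian walk with $\sigma_\eta^2=\lambda$. This prevents small discrepancies from accumulating at low frequencies.

**Definition 2.1 (Pinned jump process).** Given $z$, let $q=2+[|z|]$ and $y=z/(q^3-q)$. Let $(x_i)$ consist of $q^3$ copies of $y$, one copy of $-qy$, and two numbers $\pm x$ with $2x^2=1-(q^3+q^2)y^2$. Inside the cell, the process makes the jumps $x_i\sqrt{\lambda h}$ at independent, uniformly distributed dates.

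The number $x$ exists because $(q^3+q^2)y^2=z^2/((q+1)(q-1)^2)\le1$. By construction,
$$\sum x_i=z,\qquad\sum x_i^2=1,\qquad\sum x_i^3=0,\qquad\sum|x_i|\le2(1+|z|). \tag{2.3}$$

Next, fix $j\ge1$ and $0<p<p_j$, and consider the linear form $P\mapsto\mathbb E[P(\mu+\sqrt vZ)]-pP(0)$. By (2.1), it is positive on the squares of nonzero polynomials of degree at most $2j+1$ when $(\mu,v)=(0,1)$. By continuity, the same holds on a set $\mathcal N=\{|\mu|\le\varrho,\ |v-1|\le\varrho\}$ with $0<\varrho<1$.

For $(\mu,v)\in\mathcal N$, take the Gauss quadrature of this form with $2j+2$ nodes (Theorem 4.2) and add the mass $p$ at zero. This gives a probability $\nu_{\mu,v}$. For $(\mu,v)\notin\mathcal N$, let $\nu_{\mu,v}$ be the image of $\nu_{0,1}$ under $x\mapsto\mu+\sqrt vx$. For all $\mu$ and $0\le v\le1$, the law $\nu_{\mu,v}$ has the moments of $\mu+\sqrt vZ$ up to order $4j+3$, and its support lies within a bounded distance of $\mu$.

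**Definition 2.2 (Pinned quadrature walk).** Given $z$, the increments in a cell are $\sqrt\lambda\,x_1,\dots,\sqrt\lambda\,x_h$. They are drawn successively, $x_t$ having the conditional law $\nu_{\mu_t,v_t}$ with
$$\mu_t=\frac{z\sqrt h-x_1-\dots-x_{t-1}}{h-t+1},\qquad v_t=\frac{h-t}{h-t+1}.$$

Since $v_h=0$, the $x_t$ sum to $z\sqrt h$, as required.

**Definition 2.3 (Rounded process).** Let $\delta_T=(2\log T)^{-1/2}$. Given a random vector $G\in\mathbb R^T$, the variables $f_t$ are drawn independently on $\delta_T\mathbb Z$, with probabilities proportional to $\exp(-4(f_t-G_t)^2)$.

Finally, for $U>0$, let $\{u\}$ be the distance from $u$ to $2U\mathbb Z$. The Fourier series of $|u|$ and $u^2$ on $[-U,U]$ give
$$U\{u\}=\frac{4U^2}{\pi^2}\sum_{i=1,3,\dots}\frac{1-\cos(i\pi u/U)}{i^2},\qquad U\{u\}-\{u\}^2=\frac{4U^2}{\pi^2}\sum_{i=2,4,\dots}\frac{1-\cos(i\pi u/U)}{i^2}.$$

**Definition 2.4 (Odd and even shocks).** For $s>0$, let $\xi^0$ and $\xi^1$ be the compound Poisson variables with characteristic functions $\exp(-s^2U\{u\}/2)$ and $\exp(-s^2(U\{u\}-\{u\}^2)/2)$.

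Their intensities are $s^2U^2/4$ and $s^2U^2/12$. Each is therefore nonzero with probability at most $s^2U^2/4$.

## 3. Corrected tests adapted to a broken trend

Our tests do not estimate the break dates. They compare two families of local contrasts, $(Y_m)$ and $(\widetilde Y_m)$ for $1\le m\le n$. The two families respond almost equally to a stationary noise, but unequally to a random walk.

*Block design.* Let $\bar r$ be the smallest odd integer larger than $r$, and let $d_i=(-1)^i\binom{\bar r}{i}\binom{2\bar r}{\bar r}^{-1/2}$. Then $\sum d_i^2=1$ and $\sum d_i^3=0$. For a large constant $n_0$, put
$$n=\max(8k,n_0),\qquad \ell=\Big[\frac{T}{(4\bar r+2)n}\Big],\qquad t_m=(m-1)(4\bar r+2)\ell,$$
and
$$Y_m=\frac1{\sqrt\ell}\sum_{i=0}^{\bar r}d_i\sum_{t=1}^{\ell}X_{t_m+4i\ell+t},\qquad \widetilde Y_m=\frac1{\sqrt\ell}\sum_{i=0}^{\bar r}d_i\sum_{t=1}^{\ell}X_{t_m+2i\ell+t}.$$
Both contrasts use only the block $(t_m,t_{m+1}]$, and both annihilate polynomials of degree $r$. If $f\in\mathcal F_k$, at most $k$ contrasts of each family have a nonzero mean.

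*Differenced design.* We use it only for Theorem 1.1(ii)–(iii). Put $n=T-2$, $\ell=1$ and
$$Y_m=\frac{X_{m+1}-X_m}{\sqrt2},\qquad \widetilde Y_m=\frac{X_{m+2}-2X_{m+1}+X_m}{\sqrt6}.$$
Again, at most $k$ of the $Y_m$ have a nonzero mean.

In both designs, let
$$\widehat V=\frac1n\sum_{m=1}^nY_m^2,\qquad \widehat F(u)=\frac1n\sum_{m=1}^ne^{\mathrm iuY_m},$$
and define $\widetilde V$ and $\widetilde F$ in the same way from $(\widetilde Y_m)$.

The test $\Phi_1$ is meant for $\mathcal G=\mathcal F_0$. Given an integer $j$ and positive numbers $u_0,\gamma,\delta$, it rejects stationarity when
$$\widetilde V\le(1-\gamma)\widehat V\qquad\text{and}\qquad\max_{u\in\{u_0,2u_0,\dots,4ju_0\}}\Big|\operatorname{Re}\widehat F\big(u\widehat V^{-1/2}\big)-e^{-u^2/2}\Big|\le\delta. \tag{3.1}$$
The first condition says that the level moves. The second says that its movements look too Gaussian to come from $k$ breaks. A successful normality check thus counts as evidence against the null hypothesis.

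The test $\Phi_2$ is meant for $\mathcal G=\mathcal F_k$. Let $\hat u$ be the smallest $u\in\{2^i:i\in\mathbb Z\}$ with $|\widehat F(u)|\le n^{-1/20}$. The test rejects when $\hat u$ exists and
$$|\widetilde F(\hat u)|>2|\widehat F(\hat u)|.$$

The test $\Phi_3$ is meant for a known space $\mathcal E$. Let $Q$ project $\mathbb R^n$ onto the orthogonal complement of $\{\mathbb E[Y]:f\in\mathcal E\}$, and define $\widetilde Q$ likewise. For a large constant $M$, the test rejects when
$$\frac{\|\widetilde Q\widetilde Y\|^2}{\operatorname{rank}\widetilde Q}\le\Big(1-\frac M{\sqrt n}\Big)\frac{\|QY\|^2}{\operatorname{rank}Q}.$$

The constants in these tests are chosen for the proofs and are not calibrated for small samples.

## 4. Proof of the main results

We first recall two classical results.

**Theorem 4.1 (Efron–Stein).** *Let $\Xi$ be a square integrable function of countably many independent variables. Let $\Xi^{(i)}$ be obtained by replacing the $i$-th variable with an independent copy. Then $\operatorname{Var}\Xi\le\frac12\sum_i\mathbb E|\Xi-\Xi^{(i)}|^2$.*

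**Theorem 4.2 (Gauss quadrature).** *Let $\Lambda$ be a linear form on the polynomials of degree at most $2N-1$, with $\Lambda(P^2)>0$ for every nonzero $P$ of degree at most $N-1$. Then $\Lambda$ is represented by a positive measure with $N$ real atoms, whose locations and masses depend continuously on $\Lambda$. If $\Lambda(P)=\mathbb E[P(Z)]$ and $N=2j+1$, the atoms lie in $[-2\sqrt N,2\sqrt N]$ and the mass at zero is $p_j$.*

*Proof.* See Theorem 3.1 of Boucheron et al. (2013), which extends to countable families by martingale convergence, and Chapter 1 of Akhiezer (1965). ∎

The next two lemmas serve for the upper bounds. Write $Y_m=\theta_m+W_m$ with $\theta_m=\mathbb E[Y_m]$. The $W_m$ have a common law, with variance $v$. Let $\tilde v$ be the corresponding variance for $(\widetilde Y_m)$. In these two lemmas $\lambda$ denotes the true ratio $\sigma_\eta^2/\sigma_\varepsilon^2$, and
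$$\omega=\min(1,\lambda\ell^2).$$

**Lemma 4.1.** *Consider the differenced design in (C3), or the block design with $n_0$ large and $k\le c\bar k$, where $c$ is small given $n_0$. The following holds with constants depending only on $(r,K)$.*

*(a) We have $1-\tilde v/v\ge c_0\omega-C/\sqrt n$. If $\lambda=0$, then $|1-\tilde v/v|\le C/\sqrt n$.*

*(b) We have $\|\operatorname{Cov}W\|\le Cv$. In the block design, $\|\operatorname{Cov}W-vI\|\le Cv(n^{-1/2}+\omega/\ell)$.*

*(c) For every $u$ and every orthogonal projection $Q$,*
$$\operatorname{Var}\widehat F(u)\le Cvu^2/n,\qquad\operatorname{Var}\|QY\|^2\le Cv(nv+\|Q\theta\|^2).$$

*(d) For $|u|\le\log n$,*
$$\mathbb E\exp(\mathrm iuW_1/\sqrt v)=\exp\big(-u^2/2+\mathrm i\kappa u^3+O(u^4/\sqrt n)\big).$$
*Here $\kappa$ is real, $|\kappa|\le Cn^{-1/4}$, and $|\kappa|\le Cn^{-1/2}$ if $\lambda=0$. In the Gaussian classes, the left side equals $e^{-u^2/2}$ for all $u$.*

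*Statements (b)–(d) also hold for $(\widetilde Y_m)$.*

*Proof.* Take the block design. For $c$ small, $\ell$ exceeds any prescribed constant. Moreover, $\ell\ge\sqrt n$ in (C1) and $\ell\ge K\log T$ in (C2). In all three classes it follows that
$$\tau:=\sum_{i>\ell}|a_i|\le C/\sqrt n .$$

Write $Y_1=\sum\psi_tX_t$ and $\Psi_t=\sum_{s\ge t}\psi_s$. Since $\sum\psi_t=0$, both sequences are supported in the first block. We have
$$W_1=\sum_tw_t\varepsilon_t+\sum_t\bar w_t\eta_t,\qquad w_t=\sum_ia_i\psi_{t+i},\qquad\bar w_t=\sum_ib_i\Psi_{t+i},$$
and the other $W_m$ are obtained by translating the weights. The translates of $\psi$ have disjoint supports, and both the supremum and the total variation of $\psi$ are $O(\ell^{-1/2})$. The assumptions on $A$ therefore give
$$\sup_t\sum_{m\in\mathbb Z}|w_{t-t_m}|\le C\ell^{-1/2},\qquad\sum_t|w_t-\psi_t|\le C\ell^{-1/2},\qquad\sum_t|w_t|\le C\ell^{1/2}. \tag{4.1}$$
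The same bounds hold for $(\bar w,\Psi)$ with an extra factor $\ell$. By bounding absolute row sums, the Gram matrix of the translates of $w$ is within $C/\ell$ of $I$ in operator norm. That of $\bar w$ is within $C\ell$ of $\|\Psi\|^2I$. All of this also applies to the second family, with $\widetilde\Psi$ in place of $\Psi$.

The sequences $\Psi$ and $\widetilde\Psi$ take the same values on corresponding summation windows. Between windows $i-1$ and $i$, both equal $\sqrt\ell(d_i+\dots+d_{\bar r})$, on gaps of respective lengths $3\ell$ and $\ell$. Hence
$$\|\Psi\|^2-\|\widetilde\Psi\|^2\ge2d_{\bar r}^2\ell^2,\qquad v\asymp\tilde v\asymp\sigma_\varepsilon^2(1+\lambda\ell^2). \tag{4.2}$$

For the stationary part we need a finer estimate. Within either family, the windows are separated by at least $\ell$ dates. The autocovariances of $A(L)\varepsilon_t$ at lags beyond $\ell$ have absolute sum at most $2K\sigma_\varepsilon^2\tau$. So the normalized window sums of $A(L)\varepsilon_t$ have a covariance matrix within $2K\sigma_\varepsilon^2\tau$ of $\sigma_\ell^2I$, where $\sigma_\ell^2$ is the same for both families. The stationary parts of the contrasts are orthonormal combinations of these sums, so the same holds for them. Together with (4.2) and the estimate for $\bar w$, this proves (a) and (b).

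The map $y\mapsto e^{\mathrm iuy}$ is $|u|$-Lipschitz. By Theorem 4.1 and (4.1),
$$\operatorname{Var}\widehat F(u)\le\frac{u^2}{n^2}\sum_t\Big\{\sigma_\varepsilon^2\Big(\sum_{m=1}^n|w_{t-t_m}|\Big)^2+\sigma_\eta^2\Big(\sum_{m=1}^n|\bar w_{t-t_m}|\Big)^2\Big\}\le\frac{Cvu^2}n .$$
Next, $\|QW\|^2$ is a quadratic form in independent standardized variables with bounded fourth moments. Its variance is at most a constant times the squared Frobenius norm of its matrix, hence at most $Cnv^2$ by (b). The cross term $2\langle Q\theta,W\rangle$ has variance at most $Cv\|Q\theta\|^2$. This proves (c).

For (d), only (C1) needs a proof. A standardized innovation $\zeta$ satisfies
$$\log\mathbb Ee^{\mathrm ix\zeta}=-x^2/2-\mathrm ix^3\,\mathbb E\zeta^3/6+O(x^4),\qquad|x|\le1 .$$
The weights of the standardized innovations in $W_1/\sqrt v$ are $O(\ell^{-1/2})$, and their squares sum to one. Summing the expansions gives a remainder $O(u^4/\ell)$ and $\kappa=O(\ell^{-1/2})$. If $\lambda=0$, then $\kappa$ is a bounded multiple of $\sum w_t^3=\sum(w_t^3-\psi_t^3)=O(\ell^{-3/2})$. We conclude with $\ell\ge\sqrt n$.

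In the differenced design, $v=\sigma_\varepsilon^2(1+\lambda/2)$ and $\tilde v=\sigma_\varepsilon^2(1+\lambda/3)$, so $1-\tilde v/v\ge\omega/9$. Each innovation enters at most three contrasts of a family, and (b)–(c) follow as above. ∎

To analyze $\Phi_1$, put
$$\pi_j(u_0)=\sup_{0<\beta\le u_0}\mathbb E\Big[P_j\Big(\frac{\sin\beta Z}\beta\Big)^2\Big].$$

**Lemma 4.2.** *Let $u_0\le1/(3\sqrt j)$. Then $\pi_j(u_0)\le4p_j$, and $\pi_j(u_0)\to p_j$ as $u_0\to0$.*

*Assume also the setting of Lemma 4.1, with $j=1$ in the block design. There is $M=M(\alpha,r,K)$ such that the following holds when $\delta=Mj^{3/2}/\sqrt n$ and $\delta\le\gamma\le1$.*

*(a) If $f\in\mathcal F_0$ and $c_0\omega\ge2\gamma$, then $\Phi_1$ rejects with probability at least $1-\alpha/2$.*

*(b) If $f\in\mathcal F_k$ and $\lambda=0$, then $\Phi_1$ rejects with probability at most $\alpha/2$, provided that*
$$1-\frac kn>\pi_j(u_0)+\delta\Big(\frac{C_1}{ju_0^2\gamma}\Big)^{2j}, \tag{4.3}$$
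*where $C_1$ is an absolute constant.*

*Proof.* The limit of $\pi_j$ follows from (2.2) and dominated convergence. For the bound, split the expectation according to whether $|Z|\le1/\beta$.

On $|z|\le1/\beta$, the map $x=\sin(\beta z)/\beta$ has derivative at least $1/2$ and satisfies $|x|\le|z|$. By a change of variables, this region contributes at most $2p_j$. For the other region, Mehler's formula gives $\sum_i2^{-i}H_i(x)^2=(2/\sqrt3)e^{x^2/3}$. Hence $P_j(x)^2\le p_j4^j(2/\sqrt3)e^{x^2/3}$, and the contribution is at most $2p_j4^je^{-1/(6\beta^2)}\le2p_j$.

We turn to the test. Let $V=\mathbb E\widehat V=v+\|\theta\|^2/n$ and $s^2=1-v/V$. By Lemma 4.1(c) and Chebyshev's inequality, there are a constant $M_0$ and an event $\Omega$ of probability at least $1-\alpha/2$ on which:

- $\widehat V$ and $\widetilde V$ are within a factor $1\pm M_0/\sqrt n$ of their means;
- $\widehat F(u/\sqrt V)$ is within $M_0j^{3/2}/\sqrt n$ of its mean, for each of the $4j$ frequencies in (3.1).

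Since $n^{-1}\sum|Y_m|\le\widehat V^{1/2}$, we also have
$$|\widehat F(u\widehat V^{-1/2})-\widehat F(uV^{-1/2})|\le u\,|1-\widehat V/V| .$$
Now apply Lemma 4.1(d). If $\lambda=0$, the cubic term is $O(n^{-1/2})$. If $\theta=0$, it affects the real part only by $O(\kappa^2)=O(n^{-1/2})$. In either case, for $M$ large, we have on $\Omega$ and at each of the frequencies
$$\Big|\operatorname{Re}\widehat F(u\widehat V^{-1/2})-e^{-(1-s^2)u^2/2}\,\frac1n\sum_m\cos\frac{u\theta_m}{\sqrt V}\Big|\le\delta. \tag{4.4}$$

In case (a), all contrasts are centered and $s=0$, so (4.4) is the second condition of (3.1). Also, $\widetilde V/\widehat V\le1-c_0\omega+\delta\le1-\gamma$ on $\Omega$, for $M$ large. The test thus rejects on $\Omega$.

In case (b), suppose that the test rejects at some point of $\Omega$. We have $\mathbb E\widetilde V\ge\tilde v\ge v(1-C/\sqrt n)$. The first condition of (3.1) then gives $v/V\le1-\gamma+\delta/2$, so that $s^2\ge\gamma/2$. The second condition and (4.4) give
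$$\Big|\frac1n\sum_m\cos\frac{u\theta_m}{\sqrt V}-\mathbb E\cos(usZ)\Big|\le2\delta e^{u^2/2}\le2\delta e^{j},\qquad u=0,u_0,\dots,4ju_0. \tag{4.5}$$
Put $\beta=u_0s$ and
$$g(x)=P_j\Big(\frac{\sin u_0x}{\beta}\Big)^2 .$$
This function is nonnegative, equals $1$ at zero, and is a linear combination of the functions $\cos(ux)$ with $u$ as in (4.5).

The absolute values of the monomials of $H_i$ at the point $1/\beta$ sum to $\mathbb E(\beta^{-1}+Z)^i/\sqrt{i!}$. By (2.2) and the Cauchy–Schwarz inequality, the absolute values of the coefficients of $g$ sum to at most
$$\sum_{i\le2j}\frac{\mathbb E(\beta^{-1}+Z)^{2i}}{i!}\le\sum_{i\le2j}4^i\Big(\frac{\beta^{-2i}}{i!}+2^i\Big)\le\Big(\frac C{j\beta^2}\Big)^{2j}.$$
In the last step we used $j\beta^2\le1$ and $\sum j^i/i!\le e^j$. At least $n-k$ of the $\theta_m$ vanish, so
$$1-\frac kn\le\frac1n\sum_mg\Big(\frac{\theta_m}{\sqrt V}\Big)\le\mathbb E[g(sZ)]+2\delta e^j\Big(\frac C{j\beta^2}\Big)^{2j}.$$
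Since $\mathbb E[g(sZ)]\le\pi_j(u_0)$ and $\beta^2\ge u_0^2\gamma/2$, this contradicts (4.3). ∎

All lower bounds are proved in (C3), which is contained in the other classes. Unless stated otherwise, we take $\sigma_\varepsilon=1$, and $\sigma_\eta^2=\lambda$ under the alternative. For random trends $f^0$ and $f^1$ independent of the noises, averaging the errors of a test gives
$$\mathcal R(\mathcal F,\mathcal G,\lambda)\ge1-d_{TV}(f^0+\varepsilon,\ f^1+S+\varepsilon)-\mathbb P(f^0\notin\mathcal F)-\mathbb P(f^1\notin\mathcal G). \tag{4.6}$$
This remains true if the two noises have different variances. When $\mathcal G=\mathcal F_0$, we take $f^1=0$.

**Lemma 4.3.** *Let $G$ be a centered Gaussian vector with $\mathbb E\|G\|^2\le s^2\le1/2$. Let $\xi$ be a random vector with $\|\xi\|\le b$, having the same moments as $G$ up to order $N-1$. If $\varepsilon$ is an independent standard Gaussian vector, then, in any dimension,*
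$$\chi^2(\xi+\varepsilon\,\|\,G+\varepsilon)\le6\big(b^{2N}e^{b^2}/N!+s^{2N}\big).$$

*Proof.* With respect to the law of $\varepsilon$, the density of $\xi+\varepsilon$ is $D_\xi(x)=\mathbb E\exp(\langle\xi,x\rangle-\|\xi\|^2/2)$. Define $D_G$ likewise. Jensen's inequality gives $D_G\ge e^{-s^2/2}$. For independent vectors $\xi,\xi'$ we have $\mathbb E[D_\xi(\varepsilon)D_{\xi'}(\varepsilon)]=\mathbb Ee^{\langle\xi,\xi'\rangle}$. Expanding the exponentials,
$$\chi^2\le e^{s^2/2}\,\mathbb E\big[(D_\xi-D_G)^2(\varepsilon)\big]=e^{s^2/2}\sum_{i\ge N}\frac{\|\mathbb E\xi^{\otimes i}-\mathbb EG^{\otimes i}\|^2}{i!},$$
with the Euclidean norm on tensors. We have $\|\mathbb E\xi^{\otimes i}\|\le b^i$. The odd moments of $G$ vanish. For even $i$, Minkowski's inequality gives $\|\mathbb EG^{\otimes i}\|\le\mathbb E\|G\|^i\le s^i\mathbb EZ^i\le s^i\sqrt{i!}$. It remains to sum the two series. ∎

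We apply this lemma to a pinned process $f$ as follows. The increments over whole cells have the same law for $f$ and for $S$. Given these increments, the laws of $f+\varepsilon$ and $S+\varepsilon$ are both products over the cells. The squared Hellinger distance is subadditive on products, dominates $d_{TV}^2$, and is dominated by $\chi^2$. Therefore
$$d_{TV}(f+\varepsilon,S+\varepsilon)^2\le\sum_{\text{cells}}\mathbb E[\chi^2(z)], \tag{4.7}$$
where $\chi^2(z)$ is the divergence between the two conditional laws in a cell. Given $z$, the path of $S$ in a cell is the linear interpolation of its endpoints plus a centered Gaussian bridge. The bridge has covariance $\lambda(\min(t,t')-tt'/h)$, whose trace is at most $\lambda h^2$.

**Lemma 4.4.** *Let $G=\Gamma\zeta$, where $\zeta$ is a standard Gaussian vector, and let $e=\Gamma x$ with $\|x\|\le1/\sigma$. Let the real variables $\xi,\xi'$, the vector $\Xi$ and $G$ be independent. Then*
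$$d_{TV}(\Xi+G+\xi e,\ \Xi+G+\xi'e)\le d_{TV}(\xi+\sigma Z,\ \xi'+\sigma Z).$$

*Proof.* The matrix $I-\sigma^2xx^{\top}$ is positive semidefinite. So $G$ has the law of $G'+\sigma Ze$ for some Gaussian vector $G'$ independent of $Z$. The two vectors are then obtained from $\xi+\sigma Z$ and $\xi'+\sigma Z$ by the same random map. ∎

Below, $e_t=(\mathbb I_{\{i\ge t\}})_{1\le i\le T}$ is the unit step at date $t$.

**Proof of Theorem 1.2(i).** For the upper bound, use $\Phi_1$ in the block design with $j=1$. As $p_1=2/3$, we can fix $u_0$ such that $\pi_1(u_0)\le3/4$. We have $1-k/n\ge7/8$ and $\delta=M/\sqrt n$. So (4.3) holds for $\gamma=C_2n^{-1/4}$ with $C_2$ large. Take $n_0$ large enough that $\delta\le\gamma\le\min(1,c_0/2)$. By Lemma 4.2, the risk is at most $\alpha$ once $\lambda\ell^2\ge2\gamma/c_0$. Since $n\asymp k$ and $\ell\asymp T/k$, this holds for $\lambda\ge Ck^{7/4}/T^2$.

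For the lower bound, let $\lambda\le ck^{7/4}/T^2$, and fix a small $\beta>0$. If $k<1/\beta$, take $f^0=0$. Lemma 4.3 with $\xi=0$ and $N=2$ gives $\chi^2\le6(\lambda T^2)^2$, which is small with $c$.

If $k\ge1/\beta$, take the pinned jump process on $m=[\beta k]$ cells of length at most $2T/m$. Its expected number of breaks is at most $m\,\mathbb E[q^3+3]\le C\beta k$. For $\beta$ small, it therefore belongs to $\mathcal F_k$ with probability at least $1-\alpha/2$.

In a cell, let $\tau_i$ be the jump dates. Given $z$, the deviation of the path from the linear interpolation is
$$\xi_t=\sqrt{\lambda h}\sum_ix_i\big(\mathbb I_{\{\tau_i\le t\}}-t/h\big),\qquad1\le t\le h .$$
The summands are independent and centered. Since $\sum x_i^2=1$, the covariance of $\xi$ is that of the Gaussian bridge. Since $\sum x_i^3=0$, all its third moments vanish. Moreover, (2.3) gives $\|\xi\|\le2s(1+|z|)$ with $s^2=\lambda h^2$, and $s^2\le1/32$ for $c$ small. Lemma 4.3 with $N=4$ yields
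$$\mathbb E[\chi^2(z)]\le Cs^8\,\mathbb E\big[(1+|z|)^8e^{4s^2(1+|z|)^2}\big]\le Cs^8 .$$
By (4.7),
$$d_{TV}(f+\varepsilon,S+\varepsilon)^2\le C\lambda^4T^8/m^7\le Cc^4\beta^{-7}.$$
This is at most $\alpha^2/4$ for $c$ small, and (4.6) concludes. ∎

**Proof of Theorem 1.2(ii).** For the upper bound, use $\Phi_2$ in the block design. Below, $o(1)$ is uniform as $n\to\infty$, and $n_0$ is taken large.

At least $7n/8$ of the $\theta_m$ vanish, so $3/4\le|n^{-1}\sum e^{\mathrm iu\theta_m}|\le1$. By Lemma 4.1(d), for $vu^2\le\log n$,
$$(3/4-o(1))e^{-vu^2/2}\le|\mathbb E\widehat F(u)|\le(1+o(1))e^{-vu^2/2}.$$
The same holds for $\widetilde F$ with $\tilde v$. Consider the event on which $\widehat F$ and $\widetilde F$ are within $n^{-1/3}$ of their means at every $u=2^i$ with $vu^2\le\log n$. By Lemma 4.1(c) and a geometric sum, its probability is at least $1-Cn^{-1/3}\log n$.

On this event, $|\widehat F(u)|>n^{-1/20}$ for all $u=2^i$ with $vu^2\le(\log n)/12$. Some $u=2^i$ satisfies $(\log n)/8<vu^2\le(\log n)/2$, and there $|\widehat F(u)|\le n^{-1/20}$. Thus $\hat u$ exists and
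$$(\log n)/12<v\hat u^2\le(\log n)/2 .$$
At $\hat u$, both means have modulus at least $cn^{-1/4}$, which dominates $n^{-1/3}$. Therefore
$$\frac34-o(1)\le\frac{|\widetilde F(\hat u)|}{|\widehat F(\hat u)|}\,e^{-(v-\tilde v)\hat u^2/2}\le\frac43+o(1).$$
Under $\mathcal H_0$, the exponential is $1+o(1)$ by Lemma 4.1(a), and the test accepts. Under $\mathcal H_1$ with $\lambda\ge Ck^2/(T^2\log(ek))$, the same lemma gives $1-\tilde v/v\ge48/\log n$. Then $(v-\tilde v)\hat u^2/2\ge2$, and the test rejects.

For the lower bound, let $\lambda\le ck^2/(T^2\log(ek))$, and put
$$\sigma^2=\frac k{8T},\qquad s^2=\frac\lambda{\sigma^2},\qquad U=2\sqrt{\log(ek)} .$$
Then $Ts^2\le8ck/\log(ek)$, and $s\le1$ for $c$ small. Cut the dates into $\lceil k/2\rceil$ cells of length at most $4T/k$. Let $g$ be constant on each cell, with independent centered Gaussian values of variance $T$. Using independent copies of the shocks of Definition 2.4, set
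$$f^0=g+\sigma\sum_t\xi^0_te_t,\qquad f^1=g+\sigma\sum_t\xi^1_te_t .$$
The function $g$ has at most $k/2$ breaks, and the expected number of nonzero shocks is at most $Ts^2U^2/4\le8ck$. So each trend belongs to $\mathcal F_k$ with probability at least $1-16c$.

The step $e_t$ is the sum of its restriction to the cell containing $t$ and of the indicators of the later cells. Lemma 4.4 thus applies to $G=\varepsilon+g$, with $\|x\|^2\le4T/k+1\le\sigma^{-2}$. Replacing $\sigma\xi_t^0$ by $\sigma\xi_t^1+\eta_t$ one date at a time gives
$$d_{TV}(f^0+\varepsilon,f^1+S+\varepsilon)\le T\,d_{TV}\big(\xi^0+Z,\ \xi^1+\sqrt{1+s^2}\,Z\big).$$
The characteristic functions of the last two variables differ by
$$\Delta(u)=e^{-u^2/2}\,e^{-s^2U\{u\}/2}\big(1-e^{-s^2(u^2-\{u\}^2)/2}\big).$$
This function is Lipschitz and vanishes on $[-U,U]$. Elsewhere, $|\Delta|+|\Delta'|\le Cs^2|u|^3e^{-u^2/2}$ almost everywhere. By the Cauchy–Schwarz inequality and Plancherel's identity, the $L^1$ distance between the two densities is at most
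$$C(\|\Delta\|_{L^2}+\|\Delta'\|_{L^2})\le Cs^2e^{-U^2/4}\le Cs^2/k .$$
The total distance is at most $CTs^2/k\le Cc$, and (4.6) concludes. ∎

**Proof of Theorem 1.1.** The risk is nondecreasing in $k$. Part (i) then follows from Theorem 1.2(i), since $(T^2\lambda)^{4/7}\le T$ in this range.

*Part (iii), the test.* Suppose that $\limsup k/T<1-p_j$. Use $\Phi_1$ in the differenced design. Fix $u_0$ such that $\limsup k/T<1-\pi_j(u_0)$, and take $\gamma=c_0\lambda/2$. Then $\delta\gamma^{-2j}=O(T^{-1/2}\lambda^{-2j})\to0$. Hence $\delta\le\gamma$ and (4.3) hold for large $T$. By Lemma 4.2, the risk is eventually at most $\alpha$, for every $\alpha$.

*Part (iii), the imitation.* Suppose that $\liminf k/T>1-p_j$, and choose $0<p<p_j$ with $\liminf k/T>1-p$. Take the pinned quadrature walk on cells of a fixed length $h$. On the remaining dates, fewer than $h$, use Gaussian increments.

Standard Gaussian increments conditioned to have sum $z\sqrt h$ can also be drawn successively, with conditional means $\mu_t$ and variances $v_t$. The mean $\mu_t$ is affine in $x_1,\dots,x_{t-1}$, and $v_t$ is not random. Take a polynomial in $x_1,\dots,x_t$ of degree at most $4j+3$. Integrating out $x_t$ gives the same polynomial in the two schemes, and its degree is again at most $4j+3$. By backward induction, the two paths have the same moments up to order $4j+3$, given $z$.

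The differences $x_t-\mu_t$ are bounded, and $\mu_{t+1}=\mu_t-(x_t-\mu_t)/(h-t)$. So the centered path in a cell has norm at most $C_h\sqrt\lambda(1+|z|)$, where $C_h$ depends on $(h,j,p)$. Lemma 4.3 with $N=4j+4$ and (4.7) give
$$d_{TV}(f+\varepsilon,S+\varepsilon)^2\le C_hT\lambda^{4j+4}\longrightarrow0 .$$

It remains to count the breaks. Since second moments agree, $\mathbb E[\mu_t^2]$ has its Gaussian value $1/(h-t+1)$. It follows that
$$\mathbb P\big((\mu_t,v_t)\notin\mathcal N\big)\le\frac1{\varrho^2(h-t+1)},$$
the bound being trivial when $|v_t-1|>\varrho$. The expected proportion of zero increments in a cell is thus at least
$$p\Big(1-\frac{1+\log h}{\varrho^2h}\Big).$$
The numbers of zero increments in the cells are i.i.d., with a law that does not depend on $T$. For $h$ large, the law of large numbers gives $\mathbb P(f\in\mathcal F_k)\to1$. By (4.6), the risk tends to $1$.

*Part (ii), the test.* Put $J=\log T/\log(e+1/\lambda)$, so that $1\le J\le\log T$. Use $\Phi_1$ in the differenced design with
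$$j=[cJ],\qquad u_0=\frac1{3\sqrt j},\qquad\gamma=\frac{c_0}2\min(1,\lambda).$$
Choose $c$ so small that $(9C_1/\gamma)^{2j}\le T^{1/4}$. If $j=0$, the bound $T-k^*\le CT/\sqrt J$ is trivial. Otherwise $\delta\le CT^{-1/2}(\log T)^{3/2}$. For $T$ large, we then have $\delta\le\gamma$, and the right side of (4.3) is at most $5p_j$. Lemma 4.2 gives $k^*\ge n(1-5p_j)$, hence $T-k^*\le CT/\sqrt J$.

*Part (ii), the imitation for $\lambda\le\lambda_0:=45^{-4}$.* Let $j=\lceil4\log T/\log(1/\lambda)\rceil\asymp J$. Take $f=\sqrt\lambda\sum\xi_te_t$, where the $\xi_t$ are i.i.d. and follow the Gauss quadrature of $Z$ with $2j+1$ nodes. With probability tending to one, at least $Tp_j/2\ge cT/\sqrt J$ increments vanish.

Replace $\eta_t$ by $\sqrt\lambda\,\xi_t$ successively for $t=1,\dots,T$. At step $t$, apply Lemma 4.4 to $G=\varepsilon+\sum_{i>t}\eta_ie_i$. With $h=\lceil\lambda^{-1/2}\rceil$, and $e_i=0$ for $i>T$, write
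$$e_t=\Big(e_t-\frac1h\sum_{i=t+1}^{t+h}e_i\Big)+\frac1h\sum_{i=t+1}^{t+h}e_i .$$
The first vector has squared norm at most $h$. So we may take $\|x\|^2\le h+1/(\lambda h)\le3/\sqrt\lambda$. With $s^2=3\sqrt\lambda$, this gives
$$d_{TV}(f+\varepsilon,S+\varepsilon)\le T\,d_{TV}\big(s\xi_1+Z,\ \sqrt{1+s^2}\,Z\big).$$
Apply Lemma 4.3 in dimension one, with $N=4j+2$ and $b^2=2Ns^2$. Using $N!\ge(N/e)^N$, we get $\chi^2\le12(15s^2)^N\le12\lambda^{N/4}$. The total distance is therefore at most $CT\lambda^{j/2}\le C/T$. By (4.6), $T-k^*\ge cT/\sqrt J$.

*Part (ii), the imitation for $\lambda>\lambda_0$.* Here $J\asymp\log T$. Rescale the alternative so that $\sigma_\eta=1$ and $\sigma_\varepsilon^2=1/\lambda$. The first-difference matrix has norm at most $2$, so the covariance of $S+\varepsilon$ dominates $I/4$. Thus $S+\varepsilon$ has the law of a centered Gaussian vector $G$ plus an independent Gaussian white noise of variance $1/4$.

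For the null hypothesis, take the rounded process $f$ built on $G$, with a Gaussian white noise of variance $1/8$. Let $\phi_v$ be the centered Gaussian density with variance $v$. By Poisson summation, uniformly in $\mu$ and in $v\ge1/16$,
$$\delta_T\sum_{y\in\delta_T\mathbb Z}\phi_v(y-\mu)=1+O\big(e^{-2\pi^2v/\delta_T^2}\big)=1+O(T^{-2}).$$
We also have the identity
$$\phi_{1/8}(y-\mu)\,\phi_{1/8}(x-y)=\phi_{1/4}(x-\mu)\,\phi_{1/16}\Big(y-\frac{x+\mu}2\Big).$$
Given $G$, the observations under the null are therefore independent, with densities $\phi_{1/4}(x-G_t)(1+O(T^{-2}))$. The distance to the alternative is $O(1/T)$.

The same two formulas show that, given $G$, the independent events $\{f_{2i}=f_{2i-1}\}$ have probabilities
$$\delta_T\,\phi_{1/4}(G_{2i}-G_{2i-1})(1+O(T^{-2})).$$
Now $\operatorname{Var}(G_{2i}-G_{2i-1})\le1+2/\lambda_0$. By Markov's inequality, with probability at least $1-\alpha/2$, at least half of these differences are bounded by a constant depending only on $\alpha$. Given this, at least $cT\delta_T$ increments of $f$ vanish with probability tending to one. By (4.6), $T-k^*\ge cT/\sqrt{\log T}$. ∎

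**Proof of Proposition 1.1.** Use $\Phi_3$ in the block design. The two projections remove the means and have rank at least $7n/8$. By Lemma 4.1(b)–(c), the statistic $\|QY\|^2/\operatorname{rank}Q$ has mean $v(1+O(n^{-1/2}+\omega/\ell))$ and standard deviation $O(v/\sqrt n)$. The same holds for the second family with $\tilde v$.

So, with probability at least $1-\alpha/2$, the ratio of the two statistics is $\tilde v/v+O(n^{-1/2}+\omega/\ell)$. By Lemma 4.1(a), it is $1+O(n^{-1/2})$ under $\mathcal H_0$. Under $\mathcal H_1$ it is at most $1-c_0\omega/2+O(n^{-1/2})$, since $\ell$ is large. For $M$ and $n_0$ large, the risk is thus at most $\alpha$ once $\lambda\ell^2\ge C/\sqrt n$, that is, for $\lambda\ge Ck^{3/2}/T^2$.

For the converse, let $\Pi$ be the orthogonal projection onto $\mathcal E$, and let $Dx=(x_1,x_2-x_1,\dots,x_T-x_{T-1})$. Both spaces satisfy
$$\|(I-\Pi)x\|\le C\frac Tk\|Dx\|. \tag{4.8}$$
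For step functions, this is the Cauchy–Schwarz inequality on each interval. For polynomials, consider the quadratic form $\sum_{t<T}t(T-t)(x_{t+1}-x_t)^2$. Its symmetric operator preserves the polynomials of degree at most $i$ and multiplies the coefficient of $t^i$ by $i(i+1)$. Its eigenvectors are therefore the discrete orthogonal polynomials, with eigenvalues $i(i+1)$. This gives $k(k+1)\|(I-\Pi)x\|^2\le T^2\|Dx\|^2/4$.

The covariance of $S$ is $\lambda\Sigma$ with $\Sigma=(D^{\top}D)^{-1}$. The $i$-th largest eigenvalue of $\Sigma$ is
$$\Big(4\sin^2\frac{(2i-1)\pi}{4T+2}\Big)^{-1}\le\frac{CT^2}{i^2}.$$
With (4.8), that of $(I-\Pi)\Sigma(I-\Pi)$ is at most $CT^2/\max(i,k)^2$.

Under both hypotheses, draw $f$ as a centered Gaussian vector with covariance $y\Pi$. As $y\to\infty$, the matrix $(I+y\Pi)^{-1/2}$ tends to $I-\Pi$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the limit of the Kullback divergence of the alternative from the null is at most
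$$\frac{\lambda^2}4\operatorname{tr}\big[((I-\Pi)\Sigma(I-\Pi))^2\big]\le\frac{C\lambda^2T^4}{k^3}.$$
Pinsker's inequality and (4.6) complete the proof. ∎
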